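# Beyond bounded feedback: Trading rounds of communication for exponents in inconclusive quantum hypothesis testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test that may occasionally abstain can discriminate two quantum states with error exponents beyond the Hoeffding bound. The protocol used to show this adapts every measurement to the preceding outcomes. We ask how much of this interaction is necessary when the copies are held by separate parties restricted to local operations and classical communication (LOCC). We consider two distinct full-rank states in finite dimension, and require the probabilities of abstaining to decay with sufficiently small positive exponents. In this regime we determine the optimal error exponents, which are the same for LOCC and for all separable measurements. If the states have no non-trivial common invariant subspace, as is the case for non-commuting qubit states, then no fixed number of rounds attains these exponents. The best $r$-round protocol falls short by $e^{-\Theta(r)}$, even if the parties can measure weakly and store their systems between rounds. Reaching the optimum on $n$ copies up to polynomial prefactors takes $\Theta(\log n)$ rounds. For all other non-commuting pairs we give an exact criterion that decides whether the same law holds or finitely many rounds suffice.

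## I. Introduction

Discriminating between two states from many independent copies is a basic task of quantum information, and one in which interaction has long appeared to matter little. When the copies are measured one at a time, choosing each measurement in the light of earlier outcomes does not improve the Stein, Chernoff or Hoeffding exponent [1]. It is enough to repeat one well-chosen measurement.

Ji and Regula [2] recently showed that a vanishing probability of an inconclusive outcome removes the usual trade-off between the two error exponents. Their optimal protocol, which builds on the sequential test of Li, Tan and Tomamichel [3], is highly interactive: it decides after every outcome which of two measurements to perform next. They also considered the stronger demand that inconclusive outcomes be exponentially rare, and left open whether an adaptive protocol of this kind can be refined to meet it.

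Here we ask how many rounds of interaction an inconclusive test needs. We give each copy to a different party, allow arbitrary local operations, and count the rounds of classical communication. All our results concern full-rank states and sufficiently small positive exponents of inconclusiveness.

We first determine the optimal error exponents. They are given by measured Rényi divergences, are attained by switching between two projective measurements, and cannot be exceeded by any separable measurement.

Our main result concerns the cost of attaining them. For a generic pair of states, and for every non-commuting pair of qubit states, *every* fixed number of rounds is strictly suboptimal. The loss in the exponents decreases exponentially with the number of rounds, and no faster. A conventional test needs one round and a test with merely vanishing inconclusiveness needs at most two, so it is the exponential constraint that creates this unbounded hierarchy. The hierarchy appears although there are only two hypotheses, both of which are product states.

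We also identify the only way out. If the states have a classical part that can be read without disturbance, and this part distinguishes two explicit tilted states, then finitely many rounds suffice. The parties must then keep their systems after a partial measurement. Protocols that measure each copy once face the hierarchy for every non-commuting pair.

### A. Prior works

The closest work is Ref. [2]. It determines the exponents with exponentially low inconclusiveness for classical distributions (Lemma 5 there; see also [4]), and gives quantum achievability and converse bounds for collective measurements. It does not consider separable measurements or limits on interaction.

For conventional tests, Hayashi determined the exponents of protocols that adaptively measure each copy once [1], and the Stein exponent of separable measurements [5]. Local discrimination of mixed qubit states was studied in [6]. Adaptivity is known to help when the test can stop at a random time [3, 7], and classical active testing with an inconclusive outcome is treated in [8]. Fixed-length active testing of several classical hypotheses has been analysed through batched games and differential games [9, 10]. A recent work [11] uses the incompatibility of optimal measurements to bound the cost of learning which measurement to use in a sequential test, with each copy leaving only a classical record.

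Round hierarchies for LOCC are known for specially constructed ensembles [12] and for state transformations [13, 14], including a transformation that needs infinitely many rounds [13]. We know of no earlier hierarchy in the error exponents of discriminating two i.i.d. states.

Several ideas in our proofs are borrowed. Weighing the information gained by an LOCC protocol against the disturbance it causes goes back to [15, 16]. Geometrically growing batches are standard in bandit problems [17], and converses by tilting are classical [18]. The remaining tools are credited where they are used.

### B. Structure of the paper

Section II introduces the setting and gives the optimal exponents. Section III presents the round hierarchy and the criterion for its collapse. The main text explains the ideas, and complete proofs are in the Appendix.

## II. Inconclusive testing with local measurements

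### A. Setting

Throughout, $\rho\neq\sigma$ are full-rank states on a finite-dimensional space, and logarithms are natural. Each of $n$ parties holds one copy of the unknown state. A test outputs "$\rho$", "$\sigma$" or "inconclusive".

Let $\alpha_n$ be the probability of outputting "$\sigma$" when the state is $\rho$, and $\beta_n$ that of outputting "$\rho$" when the state is $\sigma$. Let $\pi_n(\rho)$ and $\pi_n(\sigma)$ be the probabilities of a conclusive outcome. We call $(A,B,K,L)$ *achievable* by a class of tests if some sequence of tests in the class satisfies

$$
\begin{aligned}
\alpha_n&\le e^{-nA+o(n)}, & 1-\pi_n(\rho)&\le e^{-nK+o(n)},\\
\beta_n&\le e^{-nB+o(n)}, & 1-\pi_n(\sigma)&\le e^{-nL+o(n)}.
\end{aligned}\tag{1}
$$

We take $K,L>0$, so conditioning the errors on a conclusive outcome, as in [2], does not change their exponents. We compare three classes of tests.

- In an **$r$-round LOCC protocol**, each round consists of all parties simultaneously applying finite-outcome quantum instruments to their systems and broadcasting the outcomes. The instruments may depend on all earlier messages and on shared randomness. Local quantum memory is unrestricted. The output is computed from the transcript.
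- Such a protocol is **one-pass** if each party acts in exactly one round, which may be chosen adaptively. The adaptive protocol of [2] is one-pass with $n$ rounds.
- A test is **separable** if each of its three measurement operators is a sum of tensor products of $n$ positive operators. This class contains LOCC with any number of rounds.

A single-copy measurement $m$ turns $\rho$ and $\sigma$ into distributions $P_m$ and $Q_m$. For $s\in[0,1]$, define

$$
g_m(s)=-\log\sum_z P_m(z)^sQ_m(z)^{1-s},\qquad g(s)=\sup_m g_m(s).\tag{2}
$$

For $s<1$, the ratio $g(s)/(1-s)$ is the measured Rényi divergence $D^{\mathbb M}_s(\rho\|\sigma)$.

### B. When little interaction is enough

The measured Hoeffding divergences are

$$
B_K=\sup_{s\in(0,1)}\frac{g(s)-sK}{1-s},\qquad A_L=\sup_{s\in(0,1)}\frac{g(s)-(1-s)L}{s}.\tag{3}
$$

For small $K$ and $L$, the first supremum is attained at some $s_1$ close to $1$ and the second at some $s_2$ close to $0$. Let $m_1$ and $m_2$ be projective measurements attaining $g(s_1)$ and $g(s_2)$.

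One round of $m_1$ gives a conventional test with type I and type II exponents $(K,B_K)$. One round of $m_2$ gives a conventional test with exponents $(A_L,L)$. An inconclusive test achieving $(A_L,B_K,K,L)$ has to do both jobs with the same copies: the first test governs when to declare $\rho$, and the second when to declare $\sigma$.

If inconclusive outcomes need only vanish, this is easily arranged by a two-stage design in the manner of [19]. Measure $\lceil\sqrt n\rceil$ copies and form a preliminary guess. Then run the best single-copy Stein test of that guess on the remaining copies, and abstain if it rejects. These two rounds achieve both measured relative entropies.

The shortcut fails when $K,L>0$. A pilot sample of size $o(n)$ misleads with a probability that is not exponentially small. A pilot sample of linear size spends a positive fraction of the copies on a measurement that may turn out to be the wrong one.

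### C. Optimal exponents with exponentially low inconclusiveness

With enough interaction, nothing is lost.

**Proposition 1.** *Let $\rho\ne\sigma$ be full-rank states, let $K,L>0$ be sufficiently small, and let $A\ge K$ and $B\ge L$. Then $(A,B,K,L)$ is achievable by separable tests if and only if*

$$A\le A_L\quad\text{and}\quad B\le B_K.\tag{4}$$

*In that case it is achievable by one-pass protocols with $r_n$ rounds, for any prescribed sequence $r_n\to\infty$.*

Here and below, "sufficiently small" means below a positive threshold that depends only on the states. As $K,L\to0$, the bounds in (4) tend to the two measured relative entropies. Proposition 1 therefore extends the adaptive single-copy protocol of [2, 3] to exponentially low inconclusiveness, and shows that the extension is optimal.

The protocol measures batches of geometrically growing size. Before each batch it compares the log-likelihood ratio with a threshold and selects $m_1$ or $m_2$. The probability of a misleading record is exponentially small in the number of copies already measured. This pays for the risk of using the wrong measurement on a proportional number of new copies.

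The converse rests on two *tilted states* $\tau_1$ and $\tau_2$. The measured relative entropies of $\tau_1$ with respect to $\rho$ and $\sigma$ are exactly $K$ and $B_K$, and the single measurement $m_1$ attains both. The state $\tau_2$ plays the same role for $(A_L,L)$ and $m_2$.

## III. Rounds of communication

### A. An unbounded hierarchy

We measure the loss caused by limited interaction through

$$
\Delta_r=\inf\{\delta\ge0:\ (A_L-\delta,\,B_K-\delta,\,K,\,L)\text{ is achievable by $r$-round LOCC}\}.\tag{5}
$$

The same quantity for one-pass protocols is denoted $\Delta_r^{\to}$, so that $\Delta_r\le\Delta_r^\to$. We call the pair $(\rho,\sigma)$ *irreducible* if the two states have no non-trivial common invariant subspace. Almost all pairs are irreducible, and a pair of qubit states is irreducible exactly when it does not commute.

**Proposition 2.** *Let $\rho\neq\sigma$ be an irreducible pair of full-rank states, and let $K,L>0$ be sufficiently small. There are constants $c,C>0$, depending on $\rho,\sigma,K,L$, such that for all $r\geq1$,*

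$$c\,e^{-Cr}\le\Delta_r\le\Delta_r^\to\le C\,e^{-cr}.\tag{6}$$

In particular, the optimum is not attained with any fixed number of rounds, and multiplying the number of rounds by a suitable constant always gives a strict improvement. Depolarised versions of $|0\rangle$ and $|+\rangle$ already show this behaviour. Our bounds hold at each finite $n$, so they also determine how the number of rounds must grow.

**Corollary 3.** *Under the assumptions of Proposition 2, fix $p>0$. The least number of LOCC rounds in which the four bounds (1) can be met with $(A,B)=(A_L,B_K)$, and with $n^p$ in place of $e^{o(n)}$, is $\Theta(\log n)$.*

### B. Why weak measurements do not help

One might hope to avoid the hierarchy by probing all copies gently and then completing the appropriate measurement. Two facts prevent this.

The first is a stability property. Let $X_i$ be the observable whose eigenbasis is $m_i$ and whose eigenvalues are the likelihood ratios. On transcripts typical of $\tau_i$, the protocol loses exponent in proportion to the squared commutators of its local measurement operators with $X_i$.

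The second is algebraic. For an irreducible pair, only multiples of the identity commute with both $X_1$ and $X_2$. Any local operation that extracts information therefore disturbs at least one of the two observables.

Let $\Gamma_t$ be the expected total squared distance of the parties' normalised measurement operators from the maximally mixed state after $t$ rounds. For a protocol that loses $\delta$ in the exponents, these facts lead to

$$c\,\Gamma_{t+1}\le C\,\Gamma_t+n\delta+o(n).\tag{7}$$

The disturbance that a round can afford is thus limited by the information collected before it. Since $\Gamma_t$ must grow from $0$ to order $n$, the number of rounds must be at least of order $\log(1/\delta)$.

### C. States with a classical part

For a general pair, decompose the space into mutually orthogonal minimal subspaces invariant under both states. We call them *blocks*, and write $\Pi_k$ for their projectors. The block label can be measured without disturbing either state, and we may choose each basis $m_i$ to be a union of bases of the blocks. Define

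$$
w_i(k)=e^{g(s_i)}\sum_{z\text{ in block }k}P_{m_i}(z)^{s_i}Q_{m_i}(z)^{1-s_i}.\tag{8}
$$

This is the distribution of the label in the tilted state $\tau_i$.

**Proposition 4.** *Let $\rho$ and $\sigma$ be non-commuting full-rank states, and let $K,L>0$ be sufficiently small. There are constants $c,C>0$ for which the following hold.*

1. *One-pass protocols satisfy $ce^{-Cr}\le\Delta_r^\to\le Ce^{-cr}$ for all $r\ge1$.*
2. *If $w_1=w_2$, then also $ce^{-Cr}\le\Delta_r\le Ce^{-cr}$ for all $r\ge1$.*
3. *If $w_1\ne w_2$, then $(A_L,B_K,K,L)$ is achievable by LOCC with a fixed number of rounds.*

Proposition 2 is the case of a single block. For commuting states, one round in a common eigenbasis is optimal.

As $K,L\to0$, we have $w_1(k)\to\operatorname{Tr}\Pi_k\rho$ and $w_2(k)\to\operatorname{Tr}\Pi_k\sigma$. The third case therefore occurs for small $K,L$ whenever the label carries any information about the hypothesis. For example, attach to each copy a classical coin whose bias depends on the hypothesis, however weakly. Reading all the coins supplies a pilot sample of linear size at no cost, and the LOCC hierarchy for the new pair collapses. The one-pass hierarchy survives, because there a party cannot announce its coin and measure its quantum system later.

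## IV. Discussion

For full-rank states and small exponents of inconclusiveness, we found the optimal performance of local measurements and the amount of interaction needed to reach it. A small probability of abstention costs almost nothing in copies. Making it exponentially small while keeping the error exponents optimal has a cost of another kind, which for generic states is an unbounded number of rounds. This cost is absent for commuting states.

Some questions remain. We have not determined the rate at which $\Delta_r$ decays, since the constants in the two bounds of (6) differ. Our results also do not address the optimal exponents of collective measurements, which are the subject of a conjecture in [2].

It would be particularly interesting to remove the restriction to small $K$ and $L$. The main obstacle on the converse side is that the tilted operators need not be positive. When positivity fails, our argument does not even give the conventional Hoeffding exponent under LOCC, and it is conceivable that revisiting weakly measured copies improves it.

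---

# Appendix

The Appendix proceeds from one copy to many. Section S1 constructs the tilted states, and Section S2 shows that the two optimal measurements are incompatible. Section S3 derives the converse bounds, and Section S4 constructs the protocols. The results of the main text are proved in the following places.

- Proposition 1: Section S3.B (converse) and Section S4.B (achievability).
- Propositions 2 and 4 and Corollary 3: Section S3.C (lower bounds) and Section S4.B (upper bounds).

## S1. Single-copy structure

### A. Recap of notation

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the states and on $K,L$, but never on $n$, $r$ or the protocol. An *effect* is a non-zero positive semidefinite operator, and outcomes with a zero measurement operator are discarded. We write $V_E(X)$ for the variance of the observable $X$ in the state $E/\operatorname{Tr}E$.

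Fix $\Lambda$ such that $e^{-\Lambda}\sigma\le\rho\le e^{\Lambda}\sigma$. Then $|\log(P_m/Q_m)|\le\Lambda$ for every measurement $m$. Each $g_m$ is smooth, concave and $\Lambda$-Lipschitz, and vanishes at $0$ and $1$. The Rényi divergence $g_m(s)/(1-s)$ is at most $D(P_m\|Q_m)$, and is strictly increasing in $s$ when $P_m\ne Q_m$.

We use the following result of Berta, Fawzi and Tomamichel [20]: for $s\in(0,1)$, the supremum defining $g(s)$ is unchanged when it is restricted to projective measurements. By refinement and compactness, it is attained by an orthonormal basis.

The statistics of any POVM $\{M_z\}$ on $\rho$ and $\sigma$ are a coarse-graining of those of $\{\Pi_kM_z\Pi_k\}_{k,z}$. We can thus take the optimal basis to be a union of bases of the blocks, each optimal for the normalised restrictions of the states. We always do so, and write $d_k=\operatorname{Tr}\Pi_k$.

### B. Tilted states

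Fix $s\in(0,1)$ and an optimal basis $\{|z\rangle\}$ with outcome distributions $P,Q$. Define

$$
X=\sum_z\frac{P(z)}{Q(z)}|z\rangle\langle z|,\qquad T_\rho=e^{g(s)}X^{s-1},\qquad T_\sigma=e^{g(s)}X^{s},
$$

$$
\widetilde P=e^{g(s)}P^sQ^{1-s},\qquad a_\rho=D(\widetilde P\|P),\qquad a_\sigma=D(\widetilde P\|Q).
$$

**Lemma S1.** *We have*

$$
\int_0^1T_\rho^{\,u}\,\rho\,T_\rho^{1-u}\,du=\int_0^1T_\sigma^{\,u}\,\sigma\,T_\sigma^{1-u}\,du=:\tau.\tag{S1}
$$

*The operator $\tau$ is Hermitian and satisfies $\langle z|\tau|z\rangle=\widetilde P(z)$, so it has unit trace. It tends to $\rho$ as $s\to1$ and to $\sigma$ as $s\to0$.*

**Proof.** As in [20], consider the function

$$H\mapsto s\operatorname{Tr}\rho\,e^{(s-1)H}+(1-s)\operatorname{Tr}\sigma\,e^{sH}$$

on Hermitian operators. The weighted arithmetic–geometric mean inequality, applied in an eigenbasis of $H$, bounds it below by $e^{-g(s)}$. Equality holds at $H=\log X$, so the gradient vanishes there. By Duhamel's formula for the derivative of the exponential, this is (S1).

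Hermiticity and the diagonal entries can be read off from (S1). Since $\|\log X\|_\infty\le\Lambda$, we have $T_\rho\to\mathbb 1$ as $s\to1$ and $T_\sigma\to\mathbb 1$ as $s\to0$. This gives the limits. ∎

The next lemma is the stability property described in Section III.B.

**Lemma S2.** *Suppose that $\tau>0$. There are traceless Hermitian operators $G_\rho,G_\sigma$ and a constant $c>0$ such that, for $\omega\in\{\rho,\sigma\}$ and every effect $E$,*

$$
\log\frac{\operatorname{Tr}\tau E}{\operatorname{Tr}\omega E}\le a_\omega+\frac{\operatorname{Tr}G_\omega E}{\operatorname{Tr}\tau E}-c\,V_E(X).\tag{S2}
$$

**Proof.** Write $T=T_\omega$ and $S_u=(T+u)^{-1}$. For $x,y>0$, the numbers $\int_0^1x^uy^{1-u}du$ and $\int_0^\infty(x+u)^{-1}(y+u)^{-1}du$ are reciprocals. Hence (S1) can be inverted to give

$$\omega=\int_0^\infty S_u\tau S_u\,du.$$

For $t>0$, define

$$I(t)=\int_0^\infty\frac{(T-t)S_u\,\tau\,S_u(T-t)}{t+u}\,du.$$

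Since $(T-t)S_u=\mathbb 1-(t+u)S_u$, the integrand equals

$$\frac{\tau}{t+u}-S_u\tau-\tau S_u+(t+u)S_u\tau S_u.$$

Differentiating under the integral gives $I'(t)=\omega-\tau/t$. Consequently, the operator

$$W=(1+\log t)\,\tau-t\,\omega+I(t)$$

does not depend on $t$. Choosing $t=t_E:=\operatorname{Tr}\tau E/\operatorname{Tr}\omega E$ yields the identity

$$\operatorname{Tr}WE=(\operatorname{Tr}\tau E)\log t_E+\operatorname{Tr}I(t_E)E.\tag{S3}$$

For $E=|z\rangle\langle z|$ we have $T|z\rangle=t_E|z\rangle$, so the last term vanishes. Summing over $z$ gives $\operatorname{Tr}W=a_\omega$. Thus $G_\omega=W-a_\omega\tau$ is traceless.

As $\tau$ and $\omega$ have full rank, $t_E$ lies in a fixed compact subset of $(0,\infty)$. Using $\tau\ge c\mathbb 1$ in the definition of $I$ gives $I(t_E)\ge c(T-t_E)^2$. Therefore

$$\frac{\operatorname{Tr}I(t_E)E}{\operatorname{Tr}\tau E}\ge c\,\frac{\operatorname{Tr}(T-t_E)^2E}{\operatorname{Tr}E}\ge c\,V_E(T).$$

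Finally, $T$ is an injective function of $X$, and the spectra are finite. So $X$ is a Lipschitz function of $T$, and $V_E(T)\ge cV_E(X)$. Dividing (S3) by $\operatorname{Tr}\tau E$ now gives (S2). ∎

Multiplying (S2) by $\operatorname{Tr}\tau E$ and summing over a POVM shows that $a_\omega$ is the measured relative entropy of $\tau$ with respect to $\omega$, as stated in the main text.

### C. The regime of small exponents

For the orders $s_i$, $i=1,2$, denote the objects above by $X_i$, $\tau_i$, $a_{i,\omega}$ and $G_{i,\omega}$. Note that $w_i(k)=\operatorname{Tr}\Pi_k\tau_i$. Put $\bar s=(s_1+s_2)/2$. The following lemma fixes the meaning of "sufficiently small".

**Lemma S3.** *There is $K_0>0$ such that, for $0<K,L<K_0$, the suprema in (3) are attained and any maximisers $s_1,s_2$ have the following properties.*

*(a) $0<s_2<\frac12<s_1<1$, and $\tau_1,\tau_2>0$.*

*(b) $(a_{1,\rho},a_{1,\sigma})=(K,B_K)$ and $(a_{2,\rho},a_{2,\sigma})=(A_L,L)$. Moreover, $A_L\ge K$ and $B_K\ge L$.*

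*(c) For $i=1,2$,*

$$g_{m_i}(\bar s)>\tfrac12\big(g(s_1)+g(s_2)\big).\tag{S4}$$

*The same holds, with the same orders, for the normalised restrictions of the states to any block with $d_k\ge2$.*

**Proof.** (a) The function maximised in $B_K$ is $D_s^{\mathbb M}(\rho\|\sigma)-Ks/(1-s)$. It is continuous on $[0,1)$ and tends to $-\infty$ as $s\to1$, so it has a maximiser there. The divergence $D^{\mathbb M}_s$ is strictly increasing in $s$, because for $s>0$ it is attained by a measurement with $P_m\ne Q_m$.

Given $\eta\in(0,1)$, the function is at most $D^{\mathbb M}_{1-\eta}$ on $[0,1-\eta]$. For small $K$ it exceeds this value at $1-\eta/2$. Hence $s_1\to1$ as $K\to0$, and by symmetry $s_2\to0$ as $L\to0$. Part (a) follows from Lemma S1.

(b) The line $\ell_1(u)=uK+(1-u)B_K$ lies above $g$, and hence above $g_{m_1}$, and touches both at $s_1$. By Jensen's inequality, the line $ua_{1,\rho}+(1-u)a_{1,\sigma}$ also lies above $g_{m_1}$, and it touches it at $s_1$. Since $g_{m_1}$ is differentiable, the two lines coincide. The same argument applies to $\ell_2(u)=uA_L+(1-u)L$ at $s_2$.

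The affine function $\ell_2-\ell_1$ is non-positive at $s_2$ and non-negative at $s_1$. It is therefore non-positive at $0$ and non-negative at $1$, which gives the two inequalities.

(c) Let $P,Q$ be the outcome distributions of $m_1$ or of $m_2$. Monotonicity of Rényi divergences gives $D(P\|Q)\ge2g(\frac12)$ in the first case and $D(Q\|P)\ge2g(\frac12)$ in the second. In both cases,

$$2g(\tfrac12)\le D(P\|Q)+D(Q\|P)\le\Lambda\|P-Q\|_1.$$

Now use concavity, $\bar s\in[\frac14,\frac34]$, and the standard bound $\big(\sum_z\sqrt{P(z)Q(z)}\big)^2\le1-\frac14\|P-Q\|_1^2$. They give

$$g_{m_i}(\bar s)\ge\tfrac12g_{m_i}(\tfrac12)\ge\tfrac1{16}\|P-Q\|_1^2\ge\frac{g(1/2)^2}{4\Lambda^2}>0.$$

This bound does not depend on $K$ or $L$, while the right-hand side of (S4) tends to zero with them. On a block with $d_k\ge2$ the normalised restrictions are distinct, so the same argument applies there. ∎

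From now on, $0<K,L<K_0$.

## S2. Incompatibility of the two optimal measurements

**Lemma S4.** *On each block, the only operators that commute with both $X_1$ and $X_2$ are multiples of the identity.*

**Proof.** Restrict all operators to the block. By minimality of the block, only scalars commute with both $\rho$ and $\sigma$.

Take a matrix element of (S1) between eigenvectors $|z\rangle,|z'\rangle$ of $X$ with eigenvalues $x,y$. With $v=\frac12\log(x/y)$, it reads

$$
\langle z|\rho|z'\rangle=\sqrt{xy}\;\varphi_s(v)\,\langle z|\sigma|z'\rangle,\qquad \varphi_s(v)=\frac{(1-s)\sinh(sv)}{s\sinh((1-s)v)}.
$$

Here $\varphi_s(0)=1$ and $1/\varphi_s=\varphi_{1-s}$. For $0<\theta<1$ we have the classical Fourier formula (see [21])

$$\frac{\sinh\theta v}{\sinh v}=\frac{\sin\pi\theta}{2}\int_{\mathbb R}\frac{e^{\mathrm itv}\,dt}{\cosh\pi t+\cos\pi\theta}.$$

Since $s_2<\frac12$ and $1-s_1<\frac12$, the formula applies after rescaling to $\varphi_{s_2}$ and $\varphi_{1-s_1}$. There are thus even, strictly positive probability densities $\nu_1,\nu_2$ such that the maps

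$$
\mathcal J_1(Y)=\int X_1^{-\frac12+\mathrm it}\,Y\,X_1^{-\frac12-\mathrm it}\,\nu_1(t)\,dt,\qquad
\mathcal J_2(Y)=\int X_2^{\frac12+\mathrm it}\,Y\,X_2^{\frac12-\mathrm it}\,\nu_2(t)\,dt
$$

satisfy $\mathcal J_1(\rho)=\sigma$ and $\mathcal J_2(\sigma)=\rho$.

Both maps are self-adjoint for the Hilbert–Schmidt inner product. Hence $\Phi=\mathcal J_1\circ\mathcal J_2$ satisfies $\Phi(\sigma)=\sigma$ and $\Phi^\dagger(\rho)=\rho$. Its Kraus operators are

$$Z_{t,t'}=X_1^{-\frac12+\mathrm it}X_2^{\frac12+\mathrm it'}.$$

We now adapt the usual argument for fixed points of completely positive maps [22]. Let $\mathcal N$ be the $*$-algebra of operators commuting with $X_1$ and $X_2$. Take $N\in\mathcal N$ and put $Y=\sigma N\sigma^{-1}$. Then $\Phi$ fixes $Y\sigma=\sigma N$ and its adjoint. Expanding the commutators gives

$$
\iint[Y,Z_{t,t'}]\,\sigma\,[Y,Z_{t,t'}]^\dagger\,\nu_1(t)\nu_2(t')\,dt\,dt'=\Phi(Y\sigma Y^\dagger)-Y\sigma Y^\dagger.
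$$

The right-hand side has zero trace against $\rho$. Since $\rho,\sigma>0$ and the integrand is continuous and positive semidefinite, $Y$ commutes with every $Z_{t,t'}$. It therefore commutes with $Z_{t,0}Z_{0,0}^{-1}=X_1^{\mathrm it}$ and with $Z_{0,0}^{-1}Z_{0,t}=X_2^{\mathrm it}$ for all $t$. This proves that $\sigma\mathcal N\sigma^{-1}\subseteq\mathcal N$.

The map $N\mapsto\sigma N\sigma^{-1}$ is diagonalisable with positive eigenvalues. So $\mathcal N$ is spanned by non-zero operators $N$ with $\sigma N=\lambda N\sigma$ for some $\lambda>0$. Also, any element of $\mathcal N$ that commutes with $\sigma$ commutes with $\rho=\mathcal J_2(\sigma)$, and is thus a scalar.

For an eigenvector $N$ as above, $N^\dagger N$ commutes with $\sigma$, so $N$ is a multiple of a unitary. Taking the trace of $N^{-1}\sigma N=\lambda\sigma$ gives $\lambda=1$. Hence $N$ itself commutes with $\sigma$ and is a scalar. ∎

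## S3. Converse bounds

### A. A bound for product effects

Define the *risk* of a test by

$$
\mathcal R=e^{nA_L}\alpha_n+e^{nB_K}\beta_n+e^{nK}\big(1-\pi_n(\rho)\big)+e^{nL}\big(1-\pi_n(\sigma)\big).\tag{S5}
$$

The risk is affine in the test, so shared randomness can be fixed when proving lower bounds.

Let $y$ label an outcome with product effect $\bigotimes_jF_j^y$, and write $\mathbb P_\omega(y)=\prod_j\operatorname{Tr}\omega F_j^y$. Depending on the output assigned to it, this outcome contributes

$$e^{nB_K}\mathbb P_\sigma(y),\qquad e^{nA_L}\mathbb P_\rho(y)\qquad\text{or}\qquad e^{nK}\mathbb P_\rho(y)+e^{nL}\mathbb P_\sigma(y)$$

to the risk. By Lemma S3(b), for both $i=1$ and $i=2$ the contribution is at least

$$\mu_i(y):=\min_{\omega\in\{\rho,\sigma\}}e^{na_{i,\omega}}\,\mathbb P_\omega(y).\tag{S6}$$

We control fluctuations through a cancellation of cross terms, familiar from state estimation with separable measurements [23].

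**Lemma S5.** *Let $\tau>0$ be a state, let $G$ be Hermitian, and put $f(E)=\operatorname{Tr}GE/\operatorname{Tr}\tau E$. Suppose that effects satisfy*

$$\bigotimes_{j=1}^nE_j=\sum_y\bigotimes_{j=1}^nF_j^y,\tag{S7}$$

*and draw $y$ with probability $\prod_j(\operatorname{Tr}\tau F_j^y/\operatorname{Tr}\tau E_j)$. Then*

$$\mathbb E\,\Big|\sum_jf(F_j^y)-\sum_jf(E_j)\Big|\le\sqrt n\,\sup_E|f(E)|.$$

**Proof.** Take the trace of (S7) against the product operator with $G$ in position $j$ and $\tau$ elsewhere. This gives $\mathbb Ef(F_j^y)=f(E_j)$. Placing $G$ in two positions $j\ne l$ gives $\mathbb E[f(F^y_j)f(F^y_l)]=f(E_j)f(E_l)$. The summands are therefore uncorrelated, and the claim follows from the Cauchy–Schwarz inequality. ∎

Put $f_{i,\omega}(E)=\operatorname{Tr}G_{i,\omega}E/\operatorname{Tr}\tau_iE$. These functions are bounded and vanish at $E=\mathbb 1$. We write $\mathbb E_i$ for expectations when the copies are in the state $\tau_i$.

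**Lemma S6.** *For any decomposition (S7) and $i=1,2$, with $y$ drawn as in Lemma S5 for $\tau=\tau_i$,*

$$
\log\sum_y\mu_i(y)\ge\sum_j\log\operatorname{Tr}\tau_iE_j+c\sum_j\mathbb E_i\,V_{F_j^y}(X_i)-\sum_{\omega}\Big|\sum_jf_{i,\omega}(E_j)\Big|-C\sqrt n.
$$

**Proof.** Applying Lemma S2 to each tensor factor gives

$$
\mu_i(y)\ge\mathbb P_{\tau_i}(y)\exp\Big(c\sum_jV_{F_j^y}(X_i)-\sum_\omega\Big|\sum_jf_{i,\omega}(F_j^y)\Big|\Big).
$$

Sum over $y$ and factor out $\sum_y\mathbb P_{\tau_i}(y)=\prod_j\operatorname{Tr}\tau_iE_j$. Then apply Jensen's inequality to the exponential, followed by Lemma S5. ∎

### B. Separable measurements

**Proof of the converse in Proposition 1.** Split the three operators of a separable test into product effects. Lemma S6 with all $E_j=\mathbb 1$ gives $\sum_y\mu_1(y)\ge e^{-C\sqrt n}$. Separating the outcomes that lead to the output "$\rho$" from the others, we obtain

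$$e^{nK}\big(\alpha_n+1-\pi_n(\rho)\big)+e^{nB_K}\beta_n\ge e^{-C\sqrt n}.\tag{S8}$$

This holds for every $K\in(0,K_0)$, with $C$ depending on $K$.

Suppose that $(A,B,K,L)$ is achievable with $A\ge K$ and $B>B_K$. The function $K\mapsto B_K$ is convex and finite on $(0,\infty)$, hence continuous. Choose $0<K'<K$ with $B_{K'}<B$. With $K'$ in place of $K$, the left-hand side of (S8) decays exponentially in $n$, a contradiction. The bound $A\le A_L$ follows in the same way from $i=2$ and $B\ge L$. ∎

### C. Protocols with few rounds

**Proposition S7.** *Suppose that $\rho$ and $\sigma$ do not commute. There are constants $c,C>0$ such that, for all $n,r\geq1$, the bound*

$$\log\mathcal R\ge c\,e^{-Cr}\,n-C\sqrt n\tag{S9}$$

*holds for every $r$-round one-pass protocol. If $w_1=w_2$, it holds for every $r$-round LOCC protocol.*

**Proof.** *Step 1: an inequality for each round.* A history $h$ of the first $t$ rounds has a product effect $\bigotimes_jE_j(h)$. Here $E_j(h)$ is the image of the identity under the adjoint of the operations that party $j$ has performed.

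In the next round, party $j$ splits its effect as $E_j(h)=\sum_zE_j(h,z)$. If the copies are in a full-rank state $\tau$, then given $h$ the parties' outcomes are independent, with probabilities

$$\operatorname{Tr}\tau E_j(h,z)\big/\operatorname{Tr}\tau E_j(h).\tag{S10}$$

In particular, $E_j/\operatorname{Tr}\tau E_j$ is an operator-valued martingale over the rounds. We denote the final effect of party $j$ by $F_j$.

Let $\tau_0$ be a full-rank reference state, to be chosen below, with expectation $\mathbb E_0$. Let $\mathcal F$ consist of the four functions $f_{i,\omega}$ and the two functions $E\mapsto\log(\operatorname{Tr}\tau_iE/\operatorname{Tr}\tau_0E)$.

Write $\mathcal R(h)$ for the contribution to the risk of all transcripts extending $h$. By Jensen's inequality,

$$\log\mathcal R=\log\mathbb E_0\frac{\mathcal R(h)}{\mathbb P_{\tau_0}(h)}\ge\mathbb E_0\log\frac{\mathcal R(h)}{\mathbb P_{\tau_0}(h)}.$$

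By (S6), Lemma S6 gives one lower bound on $\log\mathcal R(h)$ for each $i$. Averaging the two bounds yields, for every $t$,

$$
\log\mathcal R\ge c\,\mathbb E_0\sum_{i,j}\mathbb E_i\big[V_{F_j}(X_i)\,\big|\,h\big]-\sum_{\phi\in\mathcal F}\mathbb E_0\Big|\sum_j\phi(E_j(h))\Big|-C\sqrt n.\tag{S11}
$$

For each class of protocols we will define numbers $\Gamma_t\geq0$, with $\Gamma_0=0$, for which (S11) implies

$$\log\mathcal R\ge c\,\Gamma_{t+1}-C\,\Gamma_t-C\sqrt n.\tag{S12}$$

*Step 2: one-pass protocols.* Let $\tau_0$ be maximally mixed, and let $\Gamma_t$ be the $\mathbb E_0$-expected number of parties that have acted in the first $t$ rounds. Then $\Gamma_r=n$. The functions in $\mathcal F$ are bounded and vanish at $\mathbb 1$, so the sum over $\mathcal F$ in (S11) is at most $C\Gamma_t$.

Since the states do not commute, some block $k$ has $d_k\ge2$. By Lemma S4, $X_1$ and $X_2$ have no common eigenvector in this block. By compactness, the sum of their variances is at least some $v_0>0$ in every state on the block. The law of total variance then gives, for every effect $M$ on the whole space,

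$$(\operatorname{Tr}M)\big(V_M(X_1)+V_M(X_2)\big)\ge v_0\operatorname{Tr}\Pi_kM.$$

A party acting in round $t+1$ performs a POVM $\{M_z\}$ determined by $h$, and its final effect is an element of this POVM. For that party,

$$\sum_i\mathbb E_i\big[V_{F_j}(X_i)\,\big|\,h\big]=\sum_{i,z}(\operatorname{Tr}\tau_iM_z)\,V_{M_z}(X_i)\ge c\,v_0\,d_k.$$

The first term of (S11) is thus at least $c(\Gamma_{t+1}-\Gamma_t)$. This proves (S12) for $0\le t<r$.

*Step 3: general protocols.* Suppose that $w_1=w_2=w$, and take $\tau_0=\sum_kw(k)\Pi_k/d_k$.

We enlarge the transcript in two ways. First, add a round $0$ that reveals the block labels $k_j$, and replace each later effect $E_j$ by $\Pi_{k_j}E_j\Pi_{k_j}$. Second, add a round $r+1$ that splits every effect into rank-one effects. The output ignores the extra data. Since $\rho$ and $\sigma$ are block diagonal, the risk is unchanged. Step 1 uses only the splitting of effects, so it applies to the enlarged transcript.

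Every effect is now supported on one block. For an effect $E$ on block $k$, set

$$\gamma(E)=\Big\|\frac{E}{\operatorname{Tr}E}-\frac{\Pi_k}{d_k}\Big\|_2^2.$$

Let $\Gamma_t=\mathbb E_0\sum_j\gamma(E_j(h))$, where $h$ is the history up to round $t$. Then

$$\Gamma_0=0,\qquad\Gamma_{r+1}=n\sum_kw(k)\Big(1-\frac1{d_k}\Big)\ge cn.$$

Consider the first term of (S11). Put $\gamma_i(E)=\|[X_i,\hat E]\|_2^2$, where $\hat E=E/\operatorname{Tr}E$. With $x=\operatorname{Tr}X_i\hat E$, we have

$$\gamma_i(E)\le4\|(X_i-x)\hat E\|_2^2\le4V_E(X_i).$$

Let $E_j'$ be the effect of party $j$ after round $t+1$. We claim that

$$
\mathbb E_i[\gamma_i(F_j)\mid h]\ \ge\ c\,\mathbb E_i[\gamma_i(E'_j)\mid h]\ \ge\ c'\,\mathbb E_0[\gamma_i(E'_j)\mid h].
$$

For the first inequality, $\|[X_i,E_j/\operatorname{Tr}\tau_iE_j]\|_2^2$ is a convex function of a martingale under $\tau_i$, and it agrees with $\gamma_i(E_j)$ up to constant factors. For the second, $E_j'$ depends on a single outcome given $h$, and the probabilities (S10) for $\tau_i$ and $\tau_0$ agree up to constant factors.

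By Lemma S4, the linear map $Y\mapsto([X_1,Y],[X_2,Y])$ is injective on the traceless operators of each block. Hence $\gamma_1+\gamma_2\ge c\gamma$. The first term of (S11) is therefore at least $c\,\Gamma_{t+1}$.

Now consider the sum over $\mathcal F$. Each $\phi\in\mathcal F$ satisfies

$$\sum_kw(k)\,\phi(\Pi_k)=0.\tag{S13}$$

This is where $w_1=w_2$ is used. The two logarithmic functions vanish at every $\Pi_k$, and for $f_{i,\omega}$ the sum equals $\operatorname{Tr}G_{i,\omega}=0$.

On block $k$, $\phi(E)$ is a smooth function of $\hat E$ with bounded second derivatives. Write its first-order Taylor polynomial at $\Pi_k/d_k$ as $\operatorname{Tr}J_k\hat E$, with $J_k$ Hermitian, and put $J=\bigoplus_kw(k)J_k/d_k$. Then

$$\Big|\phi(E)-\frac{\operatorname{Tr}JE}{\operatorname{Tr}\tau_0E}\Big|\le C\gamma(E),$$

and $\operatorname{Tr}J=0$ by (S13). Apply Lemma S5 with $\tau_0$ and $J$ to the decomposition of the identity given by the histories up to round $t$. It gives

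$$\mathbb E_0\Big|\sum_j\phi(E_j(h))\Big|\le C\,\Gamma_t+C\sqrt n.$$

This proves (S12) for $0\le t\le r$.

*Step 4: iteration.* Fix the constants in (S12) and put $x=\log\mathcal R+C\sqrt n$. The case $t=0$ shows that $x\ge0$. In general, $\Gamma_{t+1}\le(x+C\Gamma_t)/c$, so induction gives

$$\Gamma_t\le\frac xc\Big(1+\frac Cc\Big)^{t}.$$

For both classes of protocols, $\Gamma_t$ is at least a constant times $n$ for some $t\le r+1$. This yields (S9). ∎

**Proof of the lower bounds in Propositions 2 and 4 and Corollary 3.** If $(A_L-\delta,B_K-\delta,K,L)$ is achievable with $r$ rounds and $\delta\ge0$, then $\log\mathcal R\le n\delta+o(n)$. By (S9), $\delta\ge ce^{-Cr}$. An irreducible pair of distinct states is non-commuting and has one block, so it satisfies $w_1=w_2$.

In Corollary 3 we have $\mathcal R\le4n^p$. Then (S9) forces $e^{-Cr}=O(n^{-1/2})$, that is, $r=\Omega(\log n)$. ∎

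## S4. Achievability

### A. Protocol construction

The protocol modifies the switching rule of [3]. It uses the measurements $m_1,m_2$, has a moving threshold, and switches only at geometrically spaced times. For a measurement with transcripts $h$, define

$$\Sigma_i=e^{ng(s_i)}\sum_h\mathbb P_\rho(h)^{s_i}\,\mathbb P_\sigma(h)^{1-s_i},\qquad i=1,2.$$

Let $\kappa>0$ be the smallest gap in the inequalities (S4), taken over the pair itself and its blocks with $d_k\ge2$. Let $b>0$ be the largest of the values $g(s_i)$ for these pairs. Put

$$\varepsilon_r=\frac{\kappa}{(1+\kappa/b)^r-1},\qquad\xi=-\log\sum_k\sqrt{w_1(k)w_2(k)}.$$

**Proposition S8.** *For all $n,r\ge1$ there is an $r$-round one-pass measurement with*

$$\Sigma_1,\Sigma_2\le1+r\,e^{b+n\varepsilon_r},\tag{S14}$$

*and an $(r+1)$-round LOCC measurement with*

$$\Sigma_1,\Sigma_2\le1+r\,e^{b+n(\varepsilon_r-\xi)}.\tag{S15}$$

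**Proof.** Let $N_t$ be the number of copies measured in the first $t$ rounds, defined by $N_0=0$ and

$$N_{t+1}=\min\Big\{n,\ N_t+\Big\lceil\frac{\kappa N_t+n\varepsilon_r}{b}\Big\rceil\Big\}.$$

Until $n$ is reached, we have $N_t\ge(n\varepsilon_r/\kappa)\big((1+\kappa/b)^t-1\big)$. Hence $N_r=n$. Moreover,

$$b(N_{t+1}-N_t)-\kappa N_t\le b+n\varepsilon_r.\tag{S16}$$

For a history $h$ of $t$ rounds, define the weights

$$U_i(h)=e^{N_tg(s_i)}\,\mathbb P_\rho(h)^{s_i}\mathbb P_\sigma(h)^{1-s_i},\qquad U_0(h)=\sqrt{U_1(h)U_2(h)}.$$

Measure every copy of the next batch with $m_1$ if $U_1(h)\ge U_2(h)$, and with $m_2$ otherwise.

Measuring one copy with $m$ and summing over its outcomes multiplies $U_i$ by $e^{g(s_i)-g_m(s_i)}$. This factor is $1$ for $m=m_i$ and at most $e^b$ for the other measurement. For either measurement, (S4) shows that $U_0$ is multiplied by at most $e^{-\kappa}$. After $t$ rounds we therefore have

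$$\sum_hU_0(h)\le e^{-\kappa N_t}.$$

The sum $\sum_hU_i(h)$ can grow in round $t+1$ only through histories at which the other measurement is selected. At such histories, $U_i(h)\le U_0(h)$. By (S16), the increase is at most

$$e^{b(N_{t+1}-N_t)}\sum_hU_0(h)\le e^{b+n\varepsilon_r}.$$

The sum starts at $1$ and ends at $\Sigma_i$, which proves (S14).

For (S15), begin with a round in which every party performs the projective measurement $\{\Pi_k\}$ and keeps its system. Initialise the weights as $U_i=\prod_jw_i(k_j)$. Copies in one-dimensional blocks need no further measurement. Measure the others with the same schedule and switching rule, stopping when none are left.

Let $g^{(k)}$ be the function (2) for the normalised restrictions to block $k$, so that $g^{(k)}=0$ if $d_k=1$. When a copy in block $k$ gives an outcome with conditional probabilities $P(z)$ and $Q(z)$, multiply $U_i$ by $e^{g^{(k)}(s_i)}P(z)^{s_i}Q(z)^{1-s_i}$. By (8),

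$$w_i(k)=e^{g(s_i)-g^{(k)}(s_i)}(\operatorname{Tr}\Pi_k\rho)^{s_i}(\operatorname{Tr}\Pi_k\sigma)^{1-s_i},$$

so the final weights again sum to $\Sigma_i$.

For a fixed string of labels, the argument above bounds the sum of the final weights by

$$\prod_jw_i(k_j)+r\,e^{b+n\varepsilon_r}\prod_j\sqrt{w_1(k_j)w_2(k_j)}.$$

Summing over all strings of labels gives (S15). ∎

### B. Error exponents and conclusiveness

Fix $\varepsilon\ge0$, and put $A=A_L-\varepsilon/s_2$ and $B=B_K-\varepsilon/(1-s_1)$. For a transcript with probabilities $P=\mathbb P_\rho(h)$ and $Q=\mathbb P_\sigma(h)$, output "$\rho$", "$\sigma$" or "inconclusive" according to which of

$$e^{nB}Q,\qquad e^{nA}P,\qquad e^{nK}P+e^{nL}Q$$

is smallest. The smallest of these is at most

$$\min\{e^{nK}P,e^{nB}Q\}+\min\{e^{nA}P,e^{nL}Q\}.$$

Bound the two minima by weighted geometric means of orders $s_1$ and $s_2$. By (3),

$$s_1K+(1-s_1)B=g(s_1)-\varepsilon,\qquad s_2A+(1-s_2)L=g(s_2)-\varepsilon.$$

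Summing over transcripts therefore gives

$$
e^{nA}\alpha_n+e^{nB}\beta_n+e^{nK}\big(1-\pi_n(\rho)\big)+e^{nL}\big(1-\pi_n(\sigma)\big)\le e^{-n\varepsilon}(\Sigma_1+\Sigma_2).\tag{S17}
$$

**Proof of achievability in Proposition 1.** We may assume that $r_n\le n$. Since $\varepsilon_{r_n}\to0$, the bound (S14) gives $\Sigma_i\le e^{o(n)}$. Now apply (S17) with $\varepsilon=0$. ∎

**Proof of the upper bounds in Propositions 2 and 4.** Fix $r$, use (S14), and take $\varepsilon=\varepsilon_r$. The right-hand side of (S17) is then bounded in $n$. Hence

$$\Delta_r\le\Delta_r^\to\le\frac{\varepsilon_r}{\min\{s_2,\,1-s_1\}}\le Ce^{-cr}.$$

If $w_1\ne w_2$, then $\xi>0$, and we can fix $r$ with $\varepsilon_r\le\xi$. By (S15) and (S17) with $\varepsilon=0$, the exponents $(A_L,B_K,K,L)$ are achievable with $r+1$ rounds. ∎

**Proof of the upper bound in Corollary 3.** Choose $r=O(\log n)$ such that $\varepsilon_r\le1/n$. Then (S14) and (S17) with $\varepsilon=0$ give $\mathcal R=O(\log n)$, which is at most $n^p$ for all sufficiently large $n$. ∎
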